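# Grow-and-Merge: Rates of Probabilistic Completeness for Lipschitz Systems with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance-constrained motion planner must find controls that reach a target and avoid obstacles with prescribed probabilities. For Lipschitz dynamics on bounded state and control sets, with distributions known only through samples, Figueiredo et al. recently gave a planner that is correct and probabilistically complete. Their completeness theorem assumes sub-Gaussian noise and a plan that is feasible with a Wasserstein margin, and it states no running time. We introduce *Grow-and-Merge Forest (GM-Forest)*, which is correct and complete under the same margin condition for every i.i.d. noise law, and whose running time has an exponential tail. Suppose the feasible plan has horizon $H$ and the state has dimension $d$. With the other parameters fixed and a well-spread control sampler, the expected time is $\exp(O(H^2))$. It drops to $\exp(O(H^{d/(d+1)}\log H))$ if the plan amplifies state perturbations by a bounded factor on average, and to $\exp(O(H^{d/(d+s)}\log H))$ if its smoothed risk-to-go functions have $s$ bounded derivatives. The planner needs to know none of these properties. For every $d$, with $d$ control inputs, none of the three exponents of $H$ can be lowered unless 3SAT with $n$ clauses has a randomized $\exp(n^{1-\Omega(1)})$-time algorithm.

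## 1 Introduction

Sampling-based planners are usually justified by *probabilistic completeness*: if a solution with some clearance exists, they find one almost surely. For deterministic systems this comes with a rate, since the failure probability of RRT decays exponentially with the number of iterations [3]. Random disturbances make the question harder. A node of the search tree then represents a probability distribution, so the search space is infinite-dimensional, and the disturbance law is often available only through data.

Two recent planners are complete in this setting. Gracia et al. [2] treat linear and linearizable dynamics. Figueiredo et al. [1] treat Lipschitz dynamics with their algorithm L2P-DR-Forest. They prove that it terminates almost surely if the noise is sub-Gaussian and some plan remains feasible when its state distributions are perturbed in Wasserstein distance [1, Theorem 4]. This leaves open how long planning takes. There are two evident ways to obtain a bound. Enumerating control sequences takes time at least exponential in the horizon $H$. Discarding near-duplicate distributions after every step requires accuracy of order $1/H$, and a Wasserstein net of that accuracy has roughly $\exp(H^d)$ elements.

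In this paper, we show that alternating between the two can be much faster than either. Our planner grows trees of depth $b$, compares their leaves through about $b$ rounded moments, and keeps one leaf from each class as a new root. Growing and merging both cost roughly $\exp(b)$. For Lipschitz risk functions, each of the $H/b$ merges introduces an error of order $b^{-1/d}$, so $b$ of order $H^{d/(d+1)}$ suffices. A reduction from 3SAT gives the same exponent.

Our contributions are the following.

- We prove correctness and completeness under the margin condition of [1], without tail or moment conditions on the noise and without knowledge of a Lipschitz constant. The running time has an exponential tail with an explicit time constant (Theorems 3 and 5).
- For a well-spread sampler, we obtain expected time $\exp(O(H^{d/(d+s)}\log H))$ when the risk-to-go functions have $s$ bounded derivatives, and $\exp(O(H^2))$ in general (Corollary 6). The case $s=1$ covers all systems that are nonexpansive in mean. To our knowledge, no bound subexponential in $H$ was known for that class, even with known noise.
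- We show that these exponents are optimal for systems with $d$ inputs, unless 3SAT has randomized $\exp(n^{1-\Omega(1)})$-time algorithms (Theorem 8). We also show that L2P-DR-Forest can have infinite expected running time (Proposition 7).

**Related Works.** The problem and the margin condition come from [1], as does the idea of a forest rooted at nodes of earlier trees. We replace its propagated ambiguity sets by Monte Carlo checks with tightened thresholds, which are standard [11, 12]. Once this is done, removing the tail condition is easy. The main new content is the dependence on the horizon.

Keeping one representative of similar nodes is used in kinodynamic planning [5], and Hsu, Lee and Rong [4] bound the cost of POMDP planning by covering numbers of belief sets. Li and Deshpande [6] run dynamic programs over rounded Fourier moments, and Wang, Jasour and Williams [7] use moments for chance-constrained planning. Our merging rule draws on these ideas. What we add is the trade-off between the accuracy and the frequency of merging, together with the matching reduction. Unknown parameters are handled by interleaving, as in Levin's universal search [13].

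Other recent complexity results concern different models. Beaudin et al. [8] split the horizon for deterministic control, and prune with a supplied approximation of the cost-to-go. Belomestny [9] balances enumeration against smooth approximation, but counts simulator calls in fully observed discounted problems. The quasipolynomial POMDP planner of [10] needs informative observations, which an open-loop plan does not receive.

Our reduction uses the hidden random clause of Papadimitriou and Tsitsiklis [14] and Dinur's PCP theorem [15]. Its new ingredient is a random amplifier that keeps the dimension and the regularity constants fixed.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is the maximum norm, and $e_1$ is the first coordinate vector. All sets and functions are measurable. For a probability measure $\mu$ we write $\mu\psi=\int\psi\,d\mu$.

**Wasserstein distance.** Fix $\rho\ge1$. The distance $\mathbb W_\rho(\mu,\nu)$ is the infimum of $(\mathbb E\|x-y\|^\rho)^{1/\rho}$ over couplings of $x\sim\mu$ and $y\sim\nu$. We write $\mathbb B_\Delta(\mu)$ for the set of laws on the state space within distance $\Delta$ of $\mu$.

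**Polynomial approximation.** For an integer $s\ge1$, let $\mathcal H^s(\Lambda)$ consist of the functions on $[-1,1]^d$ whose partial derivatives of orders $0,\dots,s-1$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. We use the multivariate Jackson theorem [17, Chapter 6]: there is a constant $c_{d,s}\ge1$ such that, for all $V\in\mathcal H^s(\Lambda)$ and $m\ge1$, some polynomial $P$ of degree less than $m$ in each variable satisfies
$$
\sup_{[-1,1]^d}|V-P|\le c_{d,s}\Lambda m^{-s}. \tag{1}
$$
The tensor Chebyshev polynomials are $T_\alpha(x)=\prod_{i=1}^d\cos(\alpha_i\arccos x^{(i)})$. They are bounded by $1$ on the cube.

## 3 Problem Formulation

Consider the system
$$
x_{k+1}=f(x_k,u_k,\omega_k),\qquad x_0\sim\mathbb P_0,\quad \omega_k\sim\mathbb P_\omega,
$$
where $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$. As in [1], the state and control sets are bounded. We normalize them so that $\mathcal X\subseteq[-1,1]^d$ and $\mathcal U\subseteq[-1,1]^q$. Rescaling or changing the norm alters $L$ and $\Delta$ below by constant factors only.

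**Assumption 1.** The variables $x_0,\omega_0,\omega_1,\dots$ are independent. Their laws are unknown, and the planner can read independent i.i.d. sequences drawn from $\mathbb P_0$ and $\mathbb P_\omega$. For some unknown $L\ge1$ and all arguments,
$$
\|f(x,u,\omega)-f(x',u',\omega)\|\le L(\|x-x'\|+\|u-u'\|).
$$
The planner samples controls from a law $\sigma$ on $\mathcal U$ that gives positive mass to every ball centered in $\mathcal U$.

The noise space $\mathcal W$ is an arbitrary measurable space, and $f$ need not be continuous in $\omega$. In [1], $\sigma$ is uniform. We call $\sigma$ *well spread* if every ball of radius $r\le1$ centered in $\mathcal U$ has mass at least $(r/2)^q$. The uniform law on a convex body is well spread.

A *plan* is a finite sequence $v$ of controls. Let $\mu_v$ be the law of the state it reaches, with $\mu_\varnothing=\mathbb P_0$.

**Problem 1.** Given sets $\mathcal O,\mathcal T\subseteq\mathcal X$ and numbers $\varepsilon_{\mathcal O},\varepsilon_{\mathcal T},\beta\in(0,1)$, find a nonempty plan $v$ such that
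$$
\mu_{v'}(\mathcal O)\le\varepsilon_{\mathcal O}\ \text{ for every nonempty prefix } v'\text{ of }v,
\qquad \mu_v(\mathcal X\setminus\mathcal T)\le\varepsilon_{\mathcal T}. \tag{2}
$$
The probability of returning a plan that violates (2) must be at most $\beta$.

We charge one operation for a sample, an evaluation of $f$, a membership test, or an arithmetic, comparison or rounding step. The total number of operations before the planner returns is denoted by $\tau$. Put $\lambda=\lceil\ln(1/\beta)\rceil$.

## 4 Grow-and-Merge Motion Planning from Data

The planner repeatedly calls a procedure `Grow` with three integer parameters: a resolution $R\ge2$, a tree depth $1\le b\le R$, and a sample multiplier $z\ge1$. We describe its two ingredients first. All proofs are in Appendix A.

### 4.1 Learning Risks and Moments

A call draws
$$
N=12q\lambda zR^4
$$
fresh scenarios $(x_0,\omega_0,\dots,\omega_{R-1})$. Applying a plan $v$ of length at most $R$ to each scenario gives $N$ particles, with empirical law $\hat\mu_v$. All nodes of the call share these scenarios. Set
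$$
m=\lfloor b^{1/d}\rfloor,\qquad I=\{0,\dots,m-1\}^d,
$$
so that $|I|\le b$.

**Lemma 1 (Uniform accuracy).** *Let $A\subseteq\mathcal U$ be independent of the scenarios, with $|A|\le R^{3q}$. With probability at least $1-e^{-\lambda-z-R^2}$,*
$$
|\hat\mu_v\psi-\mu_v\psi|\le1/R \tag{3}
$$
*for all $v\in\bigcup_{k=1}^RA^k$ and all $\psi\in\{\mathbf 1_{\mathcal O},\mathbf 1_{\mathcal X\setminus\mathcal T}\}\cup\{T_\alpha:\alpha\in I\}$.*

A call is *accurate* if this event holds. The test `Check`$(v,S,\varepsilon)$ passes if $S=\emptyset$ or $\hat\mu_v(S)\le\varepsilon-1/R$.

### 4.2 Merging Nodes

The *signature* of $v$ is the integer vector $(\lfloor R\,\hat\mu_vT_\alpha\rfloor)_{\alpha\in I}$. There are at most $(2R+1)^b\le R^{3b}$ signatures. Nodes with equal signatures nearly agree on every regular function.

**Lemma 2 (Merging error).** *In an accurate call, let $v$ and $v'$ have the same signature. For all $s\ge1$ and $V\in\mathcal H^s(\Lambda)$,*
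$$
|\mu_vV-\mu_{v'}V|\le\delta:=\Lambda\left(2^{s+1}c_{d,s}\,b^{-s/d}+\frac{3\cdot2^{d+1}b}{R}\right). \tag{4}
$$

The signature does not depend on $s$. This is why a single planner benefits from every degree of smoothness.

### 4.3 Grow-and-Merge Forest (GM-Forest) Algorithm

Between merges, each retained node is the root of a tree of depth $b$. Merging only deletes nodes, so every surviving node keeps its own plan and its own particles.

**Algorithm 1: `Grow`$(R,b,z)$**

1. Draw $2zR^2$ controls from $\sigma$. Form $A$ by keeping one control for each observed value of $\lfloor Ru\rfloor\in\mathbb Z^q$.
2. Draw $N$ scenarios and set $\mathcal L_0=\{\varnothing\}$.
3. For $k=1,\dots,R$:
   - *Grow.* Let $\mathcal L_k$ contain the plans $(v,a)$, with $v\in\mathcal L_{k-1}$ and $a\in A$, that pass `Check`$(\cdot,\mathcal O,\varepsilon_{\mathcal O})$.
   - *Test.* If a plan in $\mathcal L_k$ passes `Check`$(\cdot,\mathcal X\setminus\mathcal T,\varepsilon_{\mathcal T})$, return it.
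   - *Merge.* If $b$ divides $k$, keep one plan of each signature in $\mathcal L_k$.
4. Report failure.

Note that $|A|\le(2R+1)^q\le R^{3q}$. Let $\kappa=3q+10$.

**Algorithm 2: GM-Forest**

For stages $\ell=1,2,\dots$, and for all integers $r,b\ge1$ with $b\le2^r$ and $\kappa rb\le\ell$, run `Grow`$(2^r,b,2^{\ell-\kappa rb})$ on fresh samples. Return the first plan found.

#### 4.3.1 Correctness and Probabilistic Completeness

**Theorem 3 (Correctness).** *Under Assumption 1, GM-Forest returns a plan violating (2) with probability at most $\beta$.*

For completeness we use the margin condition of [1, Assumption 2]. At horizon $H$, a *constraint* is one of the triples $(k,\mathcal O,\varepsilon_{\mathcal O})$ with $1\le k\le H$, or the triple $(H,\mathcal X\setminus\mathcal T,\varepsilon_{\mathcal T})$. Triples whose set is empty are omitted.

**Assumption 2 (Robust feasibility).** There are $\Delta\in(0,1]$ and a plan $\tilde v=(\tilde u_0,\dots,\tilde u_{H-1})$, with state laws $\tilde\mu_k$, such that every constraint $(k,S,\varepsilon)$ satisfies
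$$
\sup_{\nu\in\mathbb B_\Delta(\tilde\mu_k)}\nu(S)<\varepsilon.
$$

The rate depends on the sensitivity of this one plan. A *cutoff* of $S$ is a function $\phi:\mathcal X\to[0,1]$ that equals $1$ on $S$ and vanishes at distance at least $\Delta/2$ from $S$. A constraint $(k,S,\varepsilon)$ and a cutoff of $S$ define the *risk-to-go* functions
$$
V_k=\phi,\qquad V_j(x)=\mathbb E\,V_{j+1}(f(x,\tilde u_j,\omega)),\quad 0\le j<k. \tag{5}
$$

**Definition 1.** For $\Lambda\ge1$, the plan $\tilde v$ is *$(s,\Lambda)$-regular* if each constraint has a cutoff for which all functions in (5) are restrictions of members of $\mathcal H^s(\Lambda)$. Its *mean gain* is the least $\Gamma\ge1$ such that
$$
\mathbb E\|x_k-x_k'\|\le\Gamma\|x-x'\|
$$
for all $0\le j\le k\le H$ and $x,x'\in\mathcal X$. Here the two trajectories start from $x,x'$ at time $j$, follow $\tilde v$, and share their noise.

**Proposition 4 (Regularity).** *Suppose Assumptions 1 and 2 hold.*

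*(a) We have $\Gamma\le L^H$, and $\tilde v$ is $(1,2\Gamma/\Delta)$-regular.*

*(b) Suppose $\mathcal X=[-1,1]^d$ and, for every noise sequence, the maps $x_j\mapsto x_k$ along $\tilde v$ are $C^s$, with derivatives of orders $1,\dots,s$ bounded by $K$. Then $\tilde v$ is $(s,\Lambda)$-regular, with $\Lambda$ depending only on $d,s,K,\Delta$.*

By part (a), regularity is always available and places no restriction on the system. The gain is bounded independently of $H$ if, in some fixed norm, each step expands expected distances by a factor of at most $1+O(1/H)$.

We can now state the main result. Define
$$
\gamma=(\Delta/4)^\rho,\qquad \eta=\frac{\gamma}{8HL\Lambda},\qquad
p_\eta=\min_{j<H}\sigma\{u:\|u-\tilde u_j\|\le\eta\}>0.
$$

**Theorem 5 (Probabilistic completeness with a rate).** *Under Assumptions 1 and 2, GM-Forest returns a plan almost surely. For every pair $(s,\Lambda)$ such that $\tilde v$ is $(s,\Lambda)$-regular,*
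$$
\mathbb P(\tau>t)\le e^{-t/\tau_\star}\qquad\text{for all }t\ge\tau_\star,
$$
*where*
$$
\tau_\star=\lambda\exp\left(C\min\Big\{H,\ \big(H\Lambda/\gamma\big)^{\frac d{d+s}}\Big\}\ln\frac1{\eta p_\eta}\right)
$$
*and $C$ depends only on $d,q,s$. In particular, $\mathbb E\tau\le2\tau_\star$.*

Merging may delete every plan that resembles $\tilde v$, so the proof cannot follow nearby control sequences as in [1]. It shows instead that each layer contains a node from which the remaining controls of $\tilde v$ still succeed. The slack $\gamma$ pays for control discretization and for merging.

For a well-spread sampler, $\ln(1/(\eta p_\eta))=O(q\ln(1/\eta))$. Combining Theorem 5 with Proposition 4(a) therefore gives the following.

**Corollary 6 (Dependence on the horizon).** *Suppose Assumptions 1 and 2 hold with a well-spread sampler and $H\ge2$. Fix $d,q,\rho,\Delta,L,\beta$.*

*(a) In all cases, $\mathbb E\tau\le\exp(O(H^2))$.*

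*(b) If $\Gamma=O(1)$, then $\mathbb E\tau\le\exp(O(H^{d/(d+1)}\log H))$.*

*(c) If $\tilde v$ is $(s,O(1))$-regular for a fixed $s$, then $\mathbb E\tau\le\exp(O(H^{d/(d+s)}\log H))$.*

Part (a) is the cost of exhaustive search. Parts (b) and (c) depend on merging.

**Remark 1 (Finite datasets).** If suitable $R$ and $b$ are known, one call to `Grow` succeeds with probability at least $1-e^{-z}$ (Lemma 10). It reads $N$ initial states and $NR$ noise samples. For a well-spread sampler, these numbers are polynomial in $H,L,\Lambda,1/\Delta$, with degrees independent of the state and noise dimensions.

## 5 Lower Bounds

A sharper analysis of the algorithm in [1] could not give Theorem 5.

**Proposition 7.** *There is a one-dimensional instance satisfying the hypotheses of [1, Theorem 4] with the following property. Run L2P-DR-Forest with any exploration probabilities $\lambda_1,\lambda_2\in(0,1)$, and with enough first-stage data to accept a node. Then its expected number of stages is infinite.*

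Next we consider arbitrary planners. Call an instance *discrete* if:

- $\mathcal X,\mathcal U,\mathcal W\subseteq[-1,1]^d$ are finite sets with dyadic rational coordinates;
- $f$ is jointly $16$-Lipschitz in $(x,u,\omega)$;
- $\sigma$ is well spread and $\mathcal O=\emptyset$.

Here a planner is a randomized Turing machine with access to $f$, the membership tests and the samplers. On such instances, implementing GM-Forest in bits multiplies its cost by a polynomial in $\log\tau$ and the coordinate length. In our construction the coordinate length is $O(H)$, so Corollary 6 is unaffected.

**Theorem 8 (Optimality of the exponents).** *Fix $d,s\ge1$, $\rho\ge1$ and a rational $\zeta\in(0,1)$. There are absolute constants $\varepsilon_{\mathcal T},\Delta$ and a constant $\Lambda_0=\Lambda_0(d,s)$ for which the following holds. Suppose a planner is correct with $\beta=1/3$ on all discrete instances. Suppose also that, on those satisfying Assumption 2, it meets at least one of these bounds on its expected time:*

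*(a) $\exp(O(H^{2\zeta}))$ in all cases;*

*(b) $\exp(O(H^{\zeta d/(d+1)}))$ whenever $\Gamma\le16$;*

*(c) $\exp(O(H^{\zeta d/(d+s)}))$ whenever $\tilde v$ is $(s,\Lambda_0)$-regular.*

*Then 3SAT with $n_0$ clauses has a bounded-error randomized algorithm running in time $\exp(n_0^{\zeta+o(1)})$.*

The reduction is unconditional. To read it as a lower bound, one assumes that 3SAT has no such algorithm for any $\zeta<1$. This is a randomized form of the hypotheses discussed in [16] under the names SH and Weak ETH. The exponential time hypothesis itself is not used.

The proof stores $n$ clauses on a grid of spacing about $n^{-1/d}$. A plan writes an assignment in $O(n)$ steps and then tests a hidden random clause. To keep the risk-to-go regular, the outcome is amplified to constant size only with probability about $n^{-s/d}$. The test must therefore be repeated about $n^{s/d}$ times, which gives $H\approx n^{(d+s)/d}$.

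## 6 Limitations

Our results are theoretical. The constants are large, and we make no claim that GM-Forest is faster than L2P-DR-Forest on practical benchmarks. The subexponential bounds require $\Lambda$ to be bounded or to grow slowly with $H$, and their advantage shrinks as $d$ grows. As in [1], the state space is bounded and the anytime planner needs an unlimited supply of samples. Theorem 8 uses finite state and control sets with $q=d$. It identifies the exponents of $H$ conditionally, and it does not settle the logarithmic factors.

## 7 Conclusion

For Lipschitz systems on bounded sets, a Wasserstein margin suffices for correct and complete planning under any i.i.d. noise, with an exponential tail on the running time. When the feasible plan has bounded regularity constants and controls are well sampled, merging at intervals makes the search subexponential in the horizon. With $d$ inputs, improving the resulting exponent $d/(d+s)$ would give a randomized $\exp(n^{1-\Omega(1)})$-time algorithm for 3SAT.

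## Appendix A: Proofs

### A.1 Proof of Lemma 1

Condition on $A$. For fixed $v$ and $\psi$, the estimate $\hat\mu_v\psi$ averages $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, (3) fails with probability at most
$$
2e^{-N/(2R^2)}=2e^{-6q\lambda zR^2}.
$$
There are at most $R\cdot R^{3qR}$ plans and $R+2$ functions. For $R\ge2$,
$$
\ln\big(2R(R+2)R^{3qR}\big)\le R^2+3qR^2\le4qR^2.
$$
The union bound is therefore at most $e^{-2\lambda zR^2}\le e^{-\lambda-z-R^2}$. ∎

### A.2 Proof of Lemma 2

Equality of signatures and (3) give $|\mu_vT_\alpha-\mu_{v'}T_\alpha|\le3/R$ for all $\alpha\in I$.

Let $P=\sum_{\alpha\in I}c_\alpha T_\alpha$ be a best uniform approximation to $V$ on the cube. It is at least as good as the zero polynomial, so $\sup|P|\le2\Lambda$. The $T_\alpha$ are orthogonal under the product arcsine law, with squared norms at least $2^{-d}$. Hence $|c_\alpha|\le2^{d+1}\Lambda$, and
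$$
|\mu_vP-\mu_{v'}P|\le3\cdot2^{d+1}\Lambda b/R.
$$
Since $m\ge b^{1/d}/2$, inequality (1) gives $\sup|V-P|\le2^sc_{d,s}\Lambda b^{-s/d}$. Adding this error once for each measure yields (4). ∎

### A.3 Proof of Theorem 3

Assign disjoint blocks of data to all calls in advance. Each triple $(R,b,z)$ occurs at most once, and $b\le R$. By Lemma 1, the probability that some call is inaccurate is at most
$$
e^{-\lambda}\sum_{z\ge1}e^{-z}\sum_{R\ge2}Re^{-R^2}\le\beta.
$$
A returned plan has passed the target check, and each of its nonempty prefixes has passed the obstacle check. In an accurate call, these checks imply (2). ∎

### A.4 Proof of Proposition 4

(a) Iterating the Lipschitz bound gives $\Gamma\le L^H$. The cutoff
$$
\phi(x)=\max\{0,1-2\operatorname{dist}(x,S)/\Delta\}
$$
is $(2/\Delta)$-Lipschitz. Thus each $V_j$ is $(2\Gamma/\Delta)$-Lipschitz, with values in $[0,1]$. Its McShane extension to the cube, truncated to $[0,1]$, belongs to $\mathcal H^1(2\Gamma/\Delta)$.

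(b) Convolve the indicator of the $\Delta/4$-neighborhood of $S$ in $\mathbb R^d$ with a fixed smooth probability density supported in the ball of radius $\Delta/8$. This gives a cutoff $\phi$ whose derivatives up to order $s$ are bounded in terms of $d,s,\Delta$. By the chain rule, the derivatives of $x_j\mapsto\phi(x_k)$ up to order $s$ are bounded in terms of $d,s,K,\Delta$. Differentiation under the expectation gives the same bounds for $V_j$. ∎

### A.5 Proof of Theorem 5

**Auxiliary result 1: from margin to slack.** We move mass toward the forbidden set, as in the worst-case distributions of [18].

**Lemma 9.** *Under Assumption 2, every constraint $(k,S,\varepsilon)$ and every cutoff $\phi$ of $S$ satisfy $\tilde\mu_k\phi\le\varepsilon-\gamma$.*

*Proof.* Let $S'=\{x\in\mathcal X:\operatorname{dist}(x,S)<\Delta/2\}$, and fix a dense sequence in $S$. Send each $x\in S'$ to the first term of that sequence within $\Delta/2$ of $x$. Also take mass $t=\min\{\gamma,1-\tilde\mu_k(S')\}$ proportionally from $\mathcal X\setminus S'$ and send it to a point of $S$. Since $\mathcal X$ has diameter at most $2$, the resulting law $\nu$ satisfies
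$$
\mathbb W_\rho(\nu,\tilde\mu_k)^\rho\le(\Delta/2)^\rho+2^\rho\gamma\le\Delta^\rho.
$$
Hence $\tilde\mu_k(S')+t=\nu(S)<\varepsilon<1$. This forces $t=\gamma$, so $\tilde\mu_k\phi\le\tilde\mu_k(S')<\varepsilon-\gamma$. ∎

**Auxiliary result 2: one call succeeds.**

**Lemma 10.** *Under Assumptions 1 and 2, let $\tilde v$ be $(s,\Lambda)$-regular. If*
$$
b=\min\Big\{H,\Big\lceil\big(2^{s+4}c_{d,s}H\Lambda/\gamma\big)^{\frac d{d+s}}\Big\rceil\Big\},
\qquad R\ge\max\{2^{d+3}/\eta,\ 1/p_\eta\}, \tag{6}
$$
*then `Grow`$(R,b,z)$ returns a plan with probability at least $1-e^{-z}$.*

*Proof.* Note that $b\le H\le R$ and $R\ge4/\gamma$.

*Step 1: a good event.* The probability that some $\tilde u_j$ has no sampled control within distance $\eta$ is at most
$$
H(1-p_\eta)^{2zR^2}\le Re^{-2zR}\le e^{-z-1}.
$$
The call is inaccurate with probability at most $e^{-z-5}$. With probability at least $1-e^{-z}$ neither event occurs, and we assume this from now on. For each $j<H$, the set $A$ then contains a control $a_j$ with
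$$
\|a_j-\tilde u_j\|\le\eta+1/R\le2\eta.
$$

*Step 2: the total merging error.* With $\delta$ as in (4), we claim that
$$
\lfloor j/b\rfloor\delta\le\gamma/4\qquad\text{for }0\le j<H. \tag{7}
$$
If $b=H$, the left side is zero. Otherwise (6) gives
$$
\frac Hb\delta=2^{s+1}c_{d,s}H\Lambda\,b^{-(d+s)/d}+\frac{3\cdot2^{d+1}H\Lambda}{R}
\le\frac\gamma8+\frac{3\gamma}{32}\le\frac\gamma4.
$$

*Step 3: the invariant.* Suppose the call does not return by depth $H$. We show by induction that, for $0\le j<H$, the layer $\mathcal L_j$ contains after merging a plan $v_j$ with
$$
\mu_{v_j}V_j\le\varepsilon-\gamma+\frac{j\gamma}{4H}+\lfloor j/b\rfloor\delta. \tag{8}
$$
This is to hold simultaneously for all constraints $(k,S,\varepsilon)$ with $k>j$, each with its own risk-to-go function $V_j$.

For $j=0$, we have $\mu_\varnothing V_0=\tilde\mu_k\phi$, so (8) is Lemma 9.

Given $v_j$, consider its child $v'=(v_j,a_j)$. Each $V_{j+1}$ is $\Lambda$-Lipschitz, so (5) gives
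$$
\mu_{v'}V_{j+1}\le\mu_{v_j}V_j+2\eta L\Lambda=\mu_{v_j}V_j+\frac\gamma{4H}. \tag{9}
$$
For a constraint with $k=j+1$ we have $V_{j+1}=\phi\ge\mathbf 1_S$. By (7)–(9), $\mu_{v'}(S)\le\varepsilon-\gamma/2$. Therefore
$$
\hat\mu_{v'}(S)\le\varepsilon-\gamma/2+1/R\le\varepsilon-1/R. \tag{10}
$$
In particular, $v'$ passes the obstacle check and enters $\mathcal L_{j+1}$.

Suppose $j+1<H$. If $b$ does not divide $j+1$, take $v_{j+1}=v'$. Otherwise take the retained plan with the signature of $v'$. By Lemma 2, this replacement changes the integral of every $V_{j+1}$ by at most $\delta$. In both cases (8) holds at $j+1$.

Finally, take $j=H-1$. By (10), $v'$ also passes the target check, and the call returns. This is a contradiction. ∎

**Proof of Theorem 5.** After a merge, at most $R^{3b}$ nodes remain. Each layer therefore generates at most $R^{3b}|A|^b\le R^{3(q+1)b}$ nodes. Propagating the particles of a node, checking it and computing its signature cost $O(Nb)$ operations. Radix sorting groups the signatures within the same overall bound. There are $R$ layers and $b\le R$, so a call with $R=2^r$ costs, including sampling,
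$$
O\big(\lambda zR^{3(q+1)b+6}\big)=O\big(\lambda z\,2^{(\kappa-1)rb}\big).
$$
The implied constants depend only on $d,q$.

In stage $\ell$ we have $z=2^{\ell-\kappa rb}$, so this cost is $O(\lambda2^{\ell-rb})$. Since $\sum_{r,b\ge1}2^{-rb}\le2$, the first $\ell$ stages together cost at most $C_0\lambda2^\ell$, where $C_0=C_0(d,q)$.

Take $b$ as in (6), and let $R$ be the least power of two allowed there. Put $\ell_0=\kappa b\log_2R$. Every stage $\ell\ge\ell_0$ includes the call `Grow`$(R,b,2^{\ell-\ell_0})$. By Lemma 10,
$$
\mathbb P(\tau>C_0\lambda2^\ell)\le\exp(-2^{\ell-\ell_0}).
$$
Let $\tau_0=2C_0\lambda R^{\kappa b}$. For $t\ge\tau_0$, the largest $\ell$ with $C_0\lambda2^\ell\le t$ satisfies $2^{\ell-\ell_0}>t/\tau_0\ge1$. Thus $\mathbb P(\tau>t)\le e^{-t/\tau_0}$.

We have $R\le2^{d+4}/(\eta p_\eta)$ and $\eta\le1/8$. Together with (6), this gives $\tau_0\le\tau_\star$ for a suitable $C(d,q,s)$. The stated tail bound follows, and integrating it gives $\mathbb E\tau\le2\tau_\star$. Proposition 4(a) supplies an admissible pair $(s,\Lambda)$ for every instance, so termination is almost sure. ∎

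### A.6 Proof of Proposition 7

Let $\mathcal X=[-1,1]$, $\mathcal U=[-\frac12,\frac12]$, $x_0=0$ and $\omega_k=0$. Let $f$ be $3x+u$ clipped to $\mathcal X$, with $\mathcal O=\emptyset$ and $\mathcal T=[\frac34,1]$. The plan $(\frac12,\frac12)$ ends at $1$, so Assumption 2 holds for small $\Delta$.

No control leaves the interval $D=[-1,-\frac14]$. The center of each ambiguity set is the point mass at the true state, so no node in $D$ passes the target check.

With some probability $c>0$, all candidate controls in stage 1 lie in $[-\frac12,-\frac14]$ and stage 2 restarts at a non-root node. That node lies in $D$. All later trees then lie in $D$ until the first tree is selected again. At stage $j+1\ge3$, this selection has probability $\lambda_1/j\le1/j$. Hence, for $t\ge3$, the algorithm needs more than $t$ stages with probability at least
$$
c\prod_{j=2}^{t-1}\Big(1-\frac1j\Big)=\frac c{t-1}.
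$$
The sum over $t$ diverges. ∎

### A.7 Proof of Theorem 8

**Step 1: gap formulas.** We use Dinur's quasilinear PCP theorem [15] in the following form. There are an absolute constant $\theta\in(0,1)$ and a polynomial-time map from 3CNF formulas with $n_0$ clauses to 3CNF formulas $\Phi$ with $n\le n_0\operatorname{polylog}n_0$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least $\theta n$ clauses of $\Phi$.

By duplicating some clauses and halving $\theta$, we may assume that $n$ is a power of two. Set $\varepsilon_{\mathcal T}=\theta/2$ and $\Delta=\theta/64$.

**Step 2: the system.** The construction has two parameters, an integer $g\ge1$ and a probability $p\in(0,1]$. Adding dummy variables if necessary, split the variables into $\lceil3n/g\rceil$ groups of size $g$. A *write* consists of a group and values for its variables. Let $J\ge3$ be the least integer with
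$$
2^{Jd}\ge\max\{8n,\lceil3n/g\rceil2^g\}.
$$
Put $h=2^{-J}$ and $G=\{0,h,\dots,1-h\}^d$.

There are two kinds of states.

- A *clause state* is a pair $(c,a)$, where $c$ is a clause and $a\in\{0,1\}^3$ stores the values of its three variables. We place these at distinct points of $G$, with the eight states of each clause consecutive along the first axis.
- The *ladder states* are $y_i^\pm=(-\frac12\pm2^{-i-2})e_1$, for $0\le i\le J$. We call $i$ the level.

The target is $\mathcal T=\{y_0^+\}$. The initial law $\mathbb P_0$ is uniform on the states $(c,000)$.

The control set is $G\cup\{-e_1\}$. The control $-e_1$ is called *launch*. The points of $G$ are labeled cyclically by writes, so that every write occurs. The sampler $\sigma$ gives mass $\frac12$ to launch and spreads the rest uniformly on $G$. A ball of radius $r\le1$ centered in $G$ contains at least $(r/h)^d$ grid points, so $\sigma$ is well spread.

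The noise equals $-e_1$, called *climb*, with probability $p$. Otherwise it is drawn from $\mathbb P_0$. The dynamics are as follows.

| State | Control or noise | Next state |
|---|---|---|
| $(c,a)$ | a write | $(c,a')$, with the bits of the written variables updated |
| $(c,a)$ | launch | $y_J^+$ if $a$ satisfies $c$, otherwise $y_J^-$ |
| $y_i^\pm$, $i\ge1$ | $\omega$ is climb | $y_{i-1}^\pm$ |
| $y_i^\pm$, $i\ge1$ | $\omega=(c,000)$ | $(c,000)$ |
| $y_0^\pm$ | any | $y_0^\pm$ |

**Step 3: the Lipschitz bound.** Divide the states into four zones: the clause states, the ladder states of level at least $1$, and the two singletons $\{y_0^+\}$ and $\{y_0^-\}$. Distinct zones are at least $1/8$ apart, and all distances are at most $2$. Thus a pair of states from different zones expands by a factor of at most $16$.

Distinct clause states are at least $h$ apart. A write moves each by at most $7h$, so it expands their distance by at most $15$. Launch maps them to points at most $h/2$ apart. Within the ladder zone, climb doubles distances, and every other noise value gives a constant map.

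Two distinct controls in $G$ are at least $h$ apart and give successors at most $7h$ apart. Launch is at least $1$ away from $G$. Two non-climb noise values give successors no farther apart than the values themselves, and climb is at least $1$ away from them. Changing the arguments one at a time shows that $f$ is jointly $16$-Lipschitz. The instance is therefore discrete.

**Step 4: satisfiable formulas.** Fix a satisfying assignment. A *round* writes this assignment group by group, launches, and then applies any $J$ writes.

Suppose a round starts at a clause state. Its launch leads to $y_J^+$. With probability $p^J$ the round ends at $y_0^+$, and otherwise it ends at a clause state. Let $\tilde v$ consist of $\lceil p^{-J}\ln(4/\theta)\rceil$ rounds. It misses the target with probability at most $\theta/4$, and its length is
$$
H=(\lceil3n/g\rceil+1+J)\,\lceil p^{-J}\ln(4/\theta)\rceil. \tag{11}
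$$
The indicator of $\mathcal X\setminus\mathcal T$ is $8$-Lipschitz on $\mathcal X$, and $\mathbb W_1\le\mathbb W_\rho$. Every law in $\mathbb B_\Delta(\tilde\mu_H)$ thus misses the target with probability at most
$$
\theta/4+8\Delta=3\theta/8<\varepsilon_{\mathcal T}.
$$
So Assumption 2 holds.

**Step 5: unsatisfiable formulas.** Fix any plan, and condition on which noise values are climbs. This determines, at every time, whether the state is a clause state and, if it is not, its level. The clauses drawn at the start and by non-climb noise remain independent and uniform.

The target can be reached only if the final level is $0$. In that case, consider the last entry into the clause zone, counting time $0$ as an entry, and the launch that follows it. Both times are determined by the conditioning. The writes between them turn the all-false assignment into a fixed assignment. The final state is $y_0^+$ exactly when this assignment satisfies the clause drawn at that entry, which has probability at most $1-\theta$.

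Hence every plan, of any length, misses the target with probability at least $\theta>\varepsilon_{\mathcal T}$. No plan satisfies (2).

**Step 6: regularity when $p=2^{-s}$.** The function $\mathbf 1_{\mathcal X\setminus\mathcal T}$ is a cutoff, because $\Delta/2<1/8$. It gives $V_j(x)=\mathbb P(x_H\ne y_0^+\mid x_j=x)$. We compare values of $V_j$ by running two trajectories with common noise.

Two clause states are launched at the same time, if at all. Their outcomes can differ only if the next $J$ noise values are climbs, since any other value makes the trajectories coincide. So $V_j$ varies by at most $p^J=h^s$ on the clause zone. Likewise, for $i\ge1$, the outcomes from $y_i^\pm$ and $y_J^+$ can differ only if the first $i$ noise values are climbs. Therefore
$$
|V_j(y_i^\pm)-V_j(y_J^+)|\le2^{-is}.
$$

Put $r_x=h$ for a clause state $x$, and $r_x=2^{-i-3}$ for $x=y_i^\pm$. Every other state is at least $r_x$ away from $x$. We have shown that $V_j$ is a constant in $[0,1]$ on each zone, plus a remainder $w$ with $|w(x)|\le(8r_x)^s$.

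The zones lie in four fixed disjoint compact sets: $[0,1]^d$, the segment $[-\frac58,-\frac38]e_1$, and two points. Fixed smooth bump functions therefore extend the zonewise constant part, with derivative bounds depending only on $d,s$.

To extend the remainder, fix a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and use
$$
\sum_{x\in\mathcal X}w(x)\,\chi\big(3(\,\cdot-x)/r_x\big).
$$
The summands have disjoint supports. A derivative of order $t\le s$ of a summand is $O(r_x^{s-t})=O(1)$, with constants depending only on $d,s$. Thus $\tilde v$ is $(s,\Lambda_0)$-regular for some $\Lambda_0(d,s)$.

**Step 7: mean gain when $p=1/2$.** We show that $\Gamma\le16$. This is immediate for states in different zones.

The distance between two clause states remains at most $15$ times its initial value until launch, when it becomes at most $h/2$. From then until absorption, each step doubles the distance or sets it to zero, with equal probabilities. Its expectation is therefore constant.

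For distinct ladder states $x,x'$ of levels $1\le i\le i'$, the expected distance is constant during the first $i$ steps for the same reason. Afterwards the trajectories differ with probability at most $2^{-i}$. Their expected distance is then at most $2^{1-i}\le16\|x-x'\|$.

**Step 8: conclusion.** For case (a), take $g=\lceil\sqrt n\rceil$ and $p=1$. Then $J=O(\sqrt n)$, and (11) gives $H=O(\sqrt n)$.

For case (c), take $g=1$ and $p=2^{-s}$. Then $2^J=O(n^{1/d})$, and (11) gives $H=O(n^{(d+s)/d})$. Step 6 supplies the required regularity. For case (b), make the same choice with $s=1$ and use Step 7.

In each case, if $\Phi$ is satisfiable, the planner's expected time is at most $\exp(O(n^\zeta))$. Run it for three times this bound, and accept if it returns a plan. By Markov's inequality, satisfiable formulas are accepted with probability at least $2/3$. By Step 5 and correctness, unsatisfiable formulas are accepted with probability at most $1/3$.

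Each evaluation, membership test and sample can be simulated exactly with fair coins in time polynomial in $n$. Since $n\le n_0\operatorname{polylog}n_0$, the total time is $\exp(n_0^{\zeta+o(1)})$. ∎
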